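# DECODING FOR MANY QUOTIENTS: A COMPLETE CLASSIFICATION AND SHARP TWO-QUOTIENT STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which decoders respect several notions of outcome at once? A decoder is *coherent* for a quotient of its alphabet if the decoded law of the quotient depends only on its original law. A single quotient permits any rule, by quotient-first decoding, while the family of all quotients permits only full sampling. We classify the coherent decoders for every family of quotients of a finite alphabet. The decoder may combine several models. We assume only that it is defined on all inputs and never emits an atom to which every model gives probability zero. Every coherent decoder descends a tree determined by the family. At each node it applies one of four rules: a free choice, a distortion of a distribution function, a symmetric distortion of two binary marginals, or a linear rule. For one model, coherent tail suppression is possible exactly when any two fibers are nested or disjoint. If some coherent decoder is nontrivial on every pair of atoms, then so is a coherent vote among three samples. We also determine what approximate coherence allows for one model and two quotients. Suppose their incidence graph is connected, has diameter $\Delta$ and minimum degree at least two, and contains a fixed seven-vertex tree. Then coherence defect $\varepsilon$ permits a largest marginal shift of $\Theta(\min\{1,\Delta\varepsilon\})$ in total variation, with absolute constants.

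## 1 INTRODUCTION

Anonymous (2026), cited below as QFD, shows that nucleus sampling (Holtzman et al., 2020) depends on how an outcome's probability is divided among atoms. Its remedy is to aggregate to a supplied quotient before decoding. QFD also proves that commuting with every quotient forces full sampling, and notes that this does not exclude invariance to a restricted class.

Applications naturally supply such restricted classes. A string has a first token under each of several tokenizers. A numerical output can be binned in several ways. A reasoning trace has both an opening and a final answer. One would like a single decoder that is coherent for all the quotients in use.

We determine all such decoders. **For every family of quotients of a finite alphabet, coherent decoders that respect zero probabilities are built from four local rules.** The pattern of overlaps among the fibers dictates which rule applies where. No continuity, measurability or relabeling symmetry is assumed, and the result covers decoders that combine any finite number of models.

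For one model, the classification separates three regimes.

- If no two fibers overlap, quotient-first decoding can be applied recursively. These are the only families that admit coherent truncation.
- If the overlaps follow a linear order, or form a $2\times2$ square, truncation is impossible but a three-sample vote still sharpens.
- Any other connected pattern of overlaps forces full sampling on its fibers, conditionally on their union. Two quotients can be enough.

The third regime is the main difficulty. A decoder that is linear on two-atom inputs could in principle misbehave on larger ones, and moving mass inside one fiber can force unwanted merges in others. We show that coherence amounts to equivariance under a monoid of retractions. We then use this monoid to find three atoms on which the decoder is linear, and to carry linearity to every overlapping fiber.

Our second theorem is quantitative. For two quotients satisfying mild graph conditions, relaxing coherence by $\varepsilon$ allows a departure from full sampling of order $\Delta\varepsilon$ and no more. Here $\Delta$ is the diameter of their incidence graph, and the alphabet size does not otherwise enter.

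## 2 JOINT COHERENCE AND THE OVERLAP TREE

Let $\mathcal C$ be a finite alphabet and $\Pi$ a family of partitions of $\mathcal C$, called *quotients*. Their blocks are *fibers*. An *input* is a tuple $p=(p^1,\dots,p^k)$ of laws on $\mathcal C$. We write $p(A)\in\mathbb R_+^k$ for the vector of masses of $A$, and order vectors coordinatewise. Ordinary decoding is the case $k=1$. Ensembles and contrastive rules have $k>1$.

A *decoder* assigns to each input a law $D(p)$ on $\mathcal C$, with $D(p)(c)=0$ whenever $p(c)=0$. Its *defect* is

$$\varepsilon(D)=\sup\big\{\mathrm{TV}(\pi_\#D(p),\pi_\#D(p')) : \pi\in\Pi,\ \pi_\#p=\pi_\#p'\big\}. \tag{1}$$

It is *coherent* if $\varepsilon(D)=0$. Equivalently, $\pi_\#D(p)=D_\pi(\pi_\#p)$ for some maps $D_\pi$. QFD prescribes the outcome-level rule $D_\pi$. We leave it free, so our necessary conditions hold for every prescription.

Two sets *overlap* if they meet and neither contains the other. Join two distinct fibers when they overlap. A connected component $\mathcal K$ of this graph with at least two members is a *crossing component*. Its *classes* partition its union $U$: two atoms are in the same class if they lie in the same members of $\mathcal K$.

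The *nodes* are $\mathcal C$, the singletons, the fibers that overlap no fiber, and the unions and classes of crossing components.

**Lemma 2.1 (Overlap tree).** *(a) A set that overlaps no member of a crossing component is disjoint from its union, contains its union, or lies in one class.*

*(b) No node overlaps a fiber or another node, so the nodes form a tree under inclusion. Distinct crossing components have distinct unions, and the children of such a union are its classes. A fiber strictly inside a node $U$ either lies in a child of $U$ or belongs to a crossing component with union $U$.*

An internal node is *free* unless it is the union $U$ of a crossing component $\mathcal K$. Such a component, and its node, has one of three types.

- It is **ordered** if its classes can be listed as $X_1,\dots,X_m$ so that every member of $\mathcal K$ is a union of consecutive classes.
- It is a **square** if $\mathcal K=\{A,U\setminus A,B,U\setminus B\}$, there are four classes, and every quotient having one of these sets as a fiber also has its complement in $U$ as a fiber.
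- It is **rigid** otherwise.

A quotient *splits* a node $U$ if no fiber of it contains $U$. Then $U$ is a union of its fibers. A function of the input is *$U$-local* if it agrees at $p$ and $p'$ whenever $\pi_\#p=\pi_\#p'$ for some $\pi$ that splits $U$. A function of the pushforward to the finest common coarsening of these quotients is $U$-local.

## 3 FOUR RULES FOR EVERY FAMILY OF QUOTIENTS

Any decoder can be run down the tree. At a node $U$ it picks a child according to the *local rule*

$$R_U(p)=D(p)(\,\cdot\mid U),$$

viewed as a law on the children. This is defined on the inputs that reach $U$ with positive probability. A *profile* is a nondecreasing map $g:[0,p(U)]\to[0,1]$ with $g(0)=0$ and $g(p(U))=1$.

### 3.1 Which decoders are coherent?

**Theorem 3.1 (Classification).** *For any $\Pi$ and any $k\ge1$, a decoder is coherent if and only if each of its local rules has the following form.*

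1. *At a free node, $R_U$ is $U$-local.*
2. *At an ordered node, there is a profile $g$ with*
$$R_U(p)(X_1\cup\dots\cup X_j)=g\big(p(X_1\cup\dots\cup X_j)\big)\quad\text{for all }j.$$
3. *At a square, there is a profile $g$ with $g(x)+g(p(U)-x)=1$ and*
$$R_U(p)(B)=g(p(B))\quad\text{for all }B\in\mathcal K.$$
4. *At a rigid node, there is $\lambda\in\mathbb R_+^k$ with $\lambda\cdot p(U)=1$ and*
$$R_U(p)(B)=\lambda\cdot p(B)\quad\text{for all }B\in\mathcal K.$$

*Here $g$ and $\lambda$ are $U$-local functions of $p$. In cases 3 and 4 the rule also satisfies*

$$R_U(p)(X)\text{ is determined by }\pi_\#p\text{ whenever the class }X\text{ is a union of }\pi\text{-fibers}. \tag{2}$$

*Every choice of such $g$ and $\lambda$, together with $U$-local free rules that avoid children of zero mass, is realized by a coherent decoder.*

*Proof idea.* A coherent decoder commutes with each map that sends every fiber of a quotient to a representative. At an ordered node, compositions of these maps collapse the two sides of any cut to two fixed atoms. At a rigid node, they can merge any two atoms of a suitable triple while keeping the third apart. This yields Cauchy's equation on that triple. A collapse onto two of its atoms, followed by a subtraction, extends linearity to all of $\mathcal K$. Section A gives the full proof. □

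For $k=1$, case 4 says that $D(p)(B\mid U)=p(B\mid U)$. Cases 3 and 4 can leave some freedom that no member of $\mathcal K$ detects, such as the correlation between two prescribed marginals. Section A.6 describes it.

The two extremes in QFD are special cases. One quotient gives only free nodes. The family of all quotients on at least three atoms gives a single rigid node and forces $D(p)=p$. In between, take all binnings of an ordered alphabet of at least three atoms into intervals. The coherent one-model decoders are then exactly the distortions $F\mapsto g(F)$ of the distribution function, with $g$ a fixed profile.

### 3.2 Truncation requires nesting

Let $k=1$. Call $D$ *tail-suppressing* if $D(p)(c)\le\psi(p(c))$ for some function with $\psi(t)=o(t)$ as $t\downarrow0$. On a fixed alphabet this includes nucleus sampling with $\rho<1$, MIN-P, and every temperature below one.

**Corollary 3.2 (Coherent truncation).** *A coherent tail-suppressing decoder exists if and only if no two fibers overlap. In that case every internal node is free. If two fibers overlap, every decoder that deletes all atoms of mass below $\tau\in(0,1]$ has defect at least $\tau/4$.*

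Thus coherent truncation is always a recursive quotient-first rule. Tokenizers already produce overlaps. Take the strings `ax`, `abx`, `abc` and two longest-match tokenizers, which add either `abc` or `ab` to the single letters. Their first-token quotients are $\{\texttt{ax},\texttt{abx}\mid\texttt{abc}\}$ and $\{\texttt{ax}\mid\texttt{abx},\texttt{abc}\}$. No tail-suppressing decoder is coherent for both.

### 3.3 Three samples suffice when nothing is rigid

**Corollary 3.3 (Coherent voting).** *For $k=1$ the following are equivalent.*

1. *No crossing component is rigid.*
2. *Some coherent decoder changes, for each pair of distinct atoms, at least one law supported on that pair.*
3. *There is a rule $f(x,y,z)\in\{x,y,z\}$ that returns the repeated atom when two arguments agree, and such that $\pi(f(x,y,z))$ depends only on $(\pi(x),\pi(y),\pi(z))$ for every $\pi\in\Pi$.*

Applying $f$ to three independent samples is coherent and requires no likelihoods. On two atoms it maps a probability $t$ to $3t^2-2t^3$.

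### 3.4 Two quotients can force full sampling

The *incidence graph* $G$ of quotients $\pi,\sigma$ is bipartite. Its vertices are the fibers of each, and two fibers are adjacent when they meet. Minimum degree at least two means that no fiber lies inside a fiber of the other quotient.

**Corollary 3.4 (Two-quotient rigidity).** *Suppose $G$ is connected, has minimum degree at least two, and is not a four-cycle. For every decoder coherent for $\{\pi,\sigma\}$ there are fixed convex weights $\lambda_i$ such that $D(p)$ and $\sum_i\lambda_ip^i$ have the same $\pi$-marginal and the same $\sigma$-marginal. For $k=1$, neither marginal changes.*

## 4 APPROXIMATE COHERENCE: A SHARP DIAMETER LAW

Let $k=1$ and $\Pi=\{\pi,\sigma\}$. Define the *shift* of a decoder by

$$\operatorname{sh}(D)=\sup_p\max\big\{\mathrm{TV}(\pi_\#D(p),\pi_\#p),\ \mathrm{TV}(\sigma_\#D(p),\sigma_\#p)\big\}.$$

A *spider* is a tree consisting of three paths of length two with one common endpoint. Every graph $G$ of minimum degree at least four contains one. So does the complete bipartite graph $K_{3,4}$.

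**Theorem 4.1 (Sharp stability).** *Suppose $G$ is connected, has minimum degree at least two, and contains a spider as a subgraph. Let $\Delta$ be its diameter. For every $\varepsilon>0$,*

$$\tfrac12\tanh\frac{(\Delta-1)\varepsilon}{4}\ \le\ \sup_{\varepsilon(D)\le\varepsilon}\operatorname{sh}(D)\ \le\ 60(\Delta+150)\,\varepsilon. \tag{3}$$

*The supremum is therefore $\Theta(\min\{1,\Delta\varepsilon\})$, with absolute constants, for every such pair of quotients.*

*Key argument.* Moving the mass of every fiber one step along $G$ costs at most $2\varepsilon$, however many fibers move. The spider forces approximate linearity on its tips. It also sorts the mass arriving at its center, so all distances from the center can be handled in a single pass of length $O(\Delta)$. Two rounds of subtraction then reach arbitrary events. An exponential tilt by graph distance gives the lower bound. See Section C. □

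For an application, consider a left-to-right decoder for sequences of fixed length. It may have arbitrary memory, but it sees only the next-token laws along its own path. It is therefore exactly coherent for the quotient that records the first $t$ tokens. Let $\sigma$ record the final answer. Suppose there are at least four prefixes and three answers, and every prefix can be completed to every answer. Then $\Delta=2$. If the decoded answer law varies by at most $\varepsilon$ among models with the same answer law, it is within $O(\varepsilon)$ of the model's own answer law. The constant is independent of the vocabulary and the horizon.

## 5 RELATED WORK AND SCOPE

**Contribution in context.** The coherence requirement and the two extreme cases come from QFD. That paper traces aggregation before truncation to Nguyen et al. (2026), and the identity-only theorem to Bartels (2004). For several models, McConway (1981) showed that commuting with all marginalizations forces linear pooling.

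The closest work we know is Dietrich & List (2017). They study pooling on a restricted agenda of events, which corresponds to quotients with two fibers. Under independence and consensus conditions, they characterize agendas that force neutral or linear pooling. Nested agendas and agendas with two complementary pairs are among their exceptions, and these anticipate our ordered and square nodes. Theorem 3.1 treats arbitrary partitions and describes every coherent rule, including those of families that mix the four types.

**Relation to combinatorics and social choice.** Overlap components go back to Fulkerson & Gross (1965). The tree in Lemma 2.1 is the PQR or generalized PQ-tree (Booth & Lueker, 1976; Meidanis et al., 1998; McConnell, 2004). Our slides of pairs are related to McConnell's incompatibility graph. We use one theorem of Tucker (1972), stated in Section A.4. Distortions of distribution functions are classical (Quiggin, 1982), as are median rules on a line (Moulin, 1980). The doubling argument for approximately additive functions follows Hyers (1941).

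**Limitations.** The alphabet is finite, and coherence is required on all inputs, including those with zero entries. Decoders that emit atoms outside the support of every model are not covered. Theorem 4.1 concerns one model and two quotients, and its constants are not optimized. We report no experiments and make no claim about generation quality.

## 6 CONCLUSION

For decoders that respect zero probabilities on a finite alphabet, the overlaps among fibers determine what coherence allows. Nested fibers allow truncation. Ordered and square overlaps allow voting. All other overlaps force a linear rule on the fibers involved. For the pairs of quotients in Theorem 4.1, the incidence diameter measures how far approximate coherence can escape that conclusion.

## A PROOF OF THE CLASSIFICATION

### A.1 The overlap tree

*Proof of Lemma 2.1.* (a) Let $N$ overlap no member of $\mathcal K$. If $N$ contains a member $B$, it contains every $B'$ that overlaps $B$, because $B'$ meets $N$ and cannot contain it. By connectivity $N$ contains the union. Otherwise every member that meets $N$ contains $N$, so $N$ is disjoint from the union or lies in one class.

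(b) Apply (a) to the fibers outside $\mathcal K$. It shows that neither the union nor a class of $\mathcal K$ overlaps a fiber. Hence no node overlaps a fiber. Applying (a) to nodes then shows that they do not overlap each other, and that the children of a union are its classes.

If another component had the same union, each of its members would lie in one class of $\mathcal K$. By connectivity they would all lie in the same class, which is impossible.

Finally, let $F$ be a fiber strictly inside a node $U$. If $F$ is a node, it lies in a child. Otherwise $F$ belongs to a crossing component and meets two of its classes. By (a), $U$ contains the union of that component. That union is $U$ or lies in a child of $U$. □

### A.2 Localization and equivariance

Throughout Sections A.2–A.5, $D$ is coherent and $\mathcal K$ is a crossing component with union $U$. Fix an input that reaches $U$, freeze it outside $U$, and put $s=p(U)$. Let $q$ range over *allocations*, meaning maps $U\to\mathbb R_+^k$ with total $s$.

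Any two allocations are connected by transfers of mass inside members of $\mathcal K$. Each transfer preserves the pushforward under a quotient that splits $U$, so it preserves the decoded mass of $U$. Hence the conditional decoded law $R(q)$ on the atoms of $U$ is defined for all $q$. It vanishes where $q$ does, and it is coherent for the quotients that split $U$.

In these sections we consider only those quotients, restricted to $U$. Each fiber is then a member of $\mathcal K$ or lies in a class.

A *retraction* of a quotient maps each of its fibers to a chosen atom of that fiber. Let $M$ be the monoid generated by all retractions. Then

$$R(r_\#q)=r_\#R(q)\qquad(r\in M). \tag{4}$$

It suffices to check a retraction of $\pi$. By coherence, the two sides have the same $\pi$-marginal. Both are supported on the chosen representatives, so they are equal.

For distinct atoms put $g_{ab}(x)=R(x\delta_a+(s-x)\delta_b)(a)$. Then $g_{ab}(0)=0$ and $g_{ab}(s)=1$. If some $r\in M$ maps $N$ to $a$ and $U\setminus N$ to $b$, then (4) gives

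$$R(q)(N)=g_{ab}(q(N)). \tag{5}$$

### A.3 Ordered nodes and squares

**Ordered nodes.** Fix $a\in X_1$, $b\in X_m$ and $1\le j<m$. Let $N=X_1\cup\dots\cup X_j$. Choose $r\in M$ and $u<v$ with

$$r(N)\subseteq X_1\cup\dots\cup X_u,\qquad r(U\setminus N)\subseteq X_v\cup\dots\cup X_m,$$

and with $v-u$ as large as possible.

Suppose $(u,v)\ne(1,m)$. By Lemma 2.1(a), some $B\in\mathcal K$ overlaps $X_u\cup\dots\cup X_v$. By symmetry, assume that $B$ contains $X_{u-1}\cup X_u$ and misses $X_v$. Take a retraction of a quotient with fiber $B$. Represent $B$ in $X_{u-1}$, and represent each fiber that meets $X_v\cup\dots\cup X_m$ within that set. Fibers to the left of $B$ stay to its left. Composing with this retraction increases $v-u$, a contradiction.

So $r(N)\subseteq X_1$ and $r(U\setminus N)\subseteq X_m$. No member of $\mathcal K$ contains both end classes, since it would equal $U$. One further retraction therefore sends $X_1$ to $a$ and keeps $X_m$ in $X_m$. Another sends $X_m$ to $b$ and fixes $a$. By (5), case 2 holds with $g=g_{ab}$.

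Since $m\ge3$, we can put mass $x$ in $X_1$, mass $y$ in $X_2$, and the rest in $X_m$. This gives $g(x)\le g(x+y)$.

**Squares.** Choose one atom from each class and label them so that the members of $\mathcal K$ contain $\{1,2\}$, $\{3,4\}$, $\{2,3\}$, $\{4,1\}$. Call these members $A,A',B,B'$. Equation (5) applies to $A$ with $g_{13}$ and $g_{24}$, to $B$ with $g_{24}$ and $g_{31}$, to $A'$ with $g_{31}$, and to $B'$ with $g_{13}$. All these functions thus equal one function $g$.

Complementarity gives $g(x)+g(s-x)=1$. Putting masses $x,y,s-x-y$ on $1,2,3$ gives $g(x)=R(B')\le R(A)=g(x+y)$.

### A.4 A rigid component contains a rigid triple

An atom $c$ can be *isolated from* $a,b$ if some $r\in M$ has $r(a)=r(b)\ne r(c)$. A triple is *rigid* if each of its atoms can be isolated from the other two.

**Lemma A.1.** *If $\mathcal K$ is rigid, there is a rigid triple that is not contained in one class.*

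Given a family of subsets of $W$, a *$c$-avoiding chain* is a sequence in $W$ whose consecutive points lie in a common member not containing $c$. We use the following theorem (Tucker, 1972; see also Chauve et al., 2012, Theorem 1):

> A finite set $W$ can be ordered so that all members of the family are intervals if and only if there are no three points of which each two are joined by a chain avoiding the third.

*Proof of Lemma A.1.* Suppose that every rigid triple lies in one class and that $\mathcal K$ is not ordered. We show that it is a square.

**Step 1: two quotients cross on four atoms.** Pick one atom from each class. The traces of the fibers on this set are not all intervals in any order. Let $W$ be a minimal subset with this property.

Suppose $a,b,c\in W$ are distinct, $a$ and $b$ are joined by a $c$-avoiding chain in $W$, and $c$ cannot be isolated from them. Tucker's theorem supplies such atoms, since $W$ contains no rigid triple. Take a shortest such chain $a=x_0,\dots,x_\ell=b$. Let $\pi_t$ have a fiber that contains $x_t,x_{t+1}$ and misses $c$.

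Choose $i<j$, with $j-i$ minimal, such that some element of $M$ sends $(a,b,c)$ to $(x_i,x_j,c)$. The $\pi_i$-fiber of $c$ must contain $x_j$. Otherwise a retraction of $\pi_i$ would isolate $c$, or would move $x_i$ to $x_{i+1}$ while fixing $x_j$ and $c$. Thus $\pi_i$ has a fiber $F$ that contains $c,x_j$ and misses $x_i,x_{i+1}$. In particular $j\ge i+2$. Symmetrically, $\pi_{j-1}$ has a fiber $E$ that contains $c,x_i$ and misses $x_{j-1},x_j$.

The set $\{c,x_i,\dots,x_j\}$ has no interval order. Indeed, $E$ prevents $x_j$ from lying between $c$ and $x_i$, and $F$ prevents $x_i$ from lying between $c$ and $x_j$. The chain prevents $c$ from lying between $x_i$ and $x_j$. By minimality this set is $W$, and $(i,j)=(0,\ell)$. We have shown:

$$\text{if isolation fails, every shortest }c\text{-avoiding chain from }a\text{ to }b\text{ has }|W|-1\text{ points}. \tag{6}$$

Suppose $\ell\ge3$. Since the chain is shortest, its linking fibers have traces exactly $\{x_t,x_{t+1}\}$. In an interval order of $W\setminus\{x_\ell\}$, the points $x_0,\dots,x_{\ell-1}$ are therefore consecutive, and $c$ is at one end. The fiber $E$ forces $c$ to be next to $x_0$. Since $F$ misses $x_0$, we get $F\cap W=\{c,x_\ell\}$. Symmetrically, $E\cap W=\{c,x_0\}$.

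So $W$ is a cycle $z_0,\dots,z_{n-1}$ with $n\ge5$, in which every consecutive pair is the trace of a fiber. Consider the triple $\{z_0,z_1,z_3\}$. Each two of its points are joined around the cycle by a chain that avoids the third and has at most $n-2$ points. By (6) the triple is rigid, a contradiction.

Hence $\ell=2$. After relabeling, two quotients $\sigma$ and $\tau$ have traces $\{12\mid34\}$ and $\{23\mid41\}$ on four atoms from distinct classes.

**Step 2: the possible traces of a third quotient.** Suppose two quotients have these traces on any four atoms, and a third quotient $\eta$ has a trace other than

$$\{12\mid34\},\qquad\{23\mid41\},\qquad\{1\mid2\mid3\mid4\},\qquad\{1234\}. \tag{7}$$

We claim that three of the atoms form a rigid triple. In the triple $\{1,2,3\}$, $\sigma$ isolates $3$ and $\tau$ isolates $1$. Up to the symmetries of the square, there are two cases. If a fiber of $\eta$ contains $1,3$ but not $2$, it isolates $2$. Otherwise the trace is $\{1\mid2\mid34\}$, and $2$ is isolated by

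$$(1,2,3)\xrightarrow{\eta}(1,2,4)\xrightarrow{\tau}(1,2,1).$$

**Step 3: the component is a square.** Let $A\ni1,2$ and $A'\ni3,4$ be fibers of $\sigma$. Let $B\ni2,3$ and $B'\ni4,1$ be fibers of $\tau$. Each meets two classes, so each belongs to $\mathcal K$. Put $S=(A\cup A')\cap(B\cup B')$. It consists of four *cells*, one for each of $1,2,3,4$.

By Step 2, any quotient $\eta$ has one of the traces (7) on any selection of one atom per cell. Any three of the atoms determine which trace occurs, so it is the same for all selections. Hence one of the following holds on $S$:

- $\eta$ agrees with $\sigma$ or with $\tau$;
- each fiber of $\eta$ meets at most one cell;
- one fiber of $\eta$ contains $S$.

We show that in the first two cases no fiber of $\eta$ meets $S$ and also contains an atom $z\notin S$.

In the first case, by symmetry, $\eta$ agrees with $\sigma$ on $S$ and $z$ shares an $\eta$-fiber with $1,2$. Suppose $z\in B\cup B'$, say $z\in B'$. Then $\eta$ and $\tau$ have traces $\{z2\mid34\}$ and $\{23\mid4z\}$, while $\sigma$ has trace $\{z\mid2\mid34\}$. Step 2 gives a rigid triple that meets two classes. Suppose instead that $z\notin B\cup B'$. Then $\{z,3,4\}$ is rigid. Indeed, $\eta$ isolates $z$, and $\tau$ can send $(z,3,4)$ to $(z,2,4)$ or to $(z,3,1)$, after which $\eta$ isolates $4$ or $3$ respectively. Both possibilities are contradictions. In particular $A\cup A'=B\cup B'=S$.

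In the second case, assume by symmetry that $z$ shares an $\eta$-fiber with $1$. Then

$$(1,2,3)\xrightarrow{\eta}(z,2,3)\xrightarrow{\sigma}(z,2,4)\xrightarrow{\eta}(1,2,4)\xrightarrow{\tau}(1,2,1),$$

so $\{1,2,3\}$ is rigid, again a contradiction.

Every fiber is therefore disjoint from $S$, contains $S$, lies in a cell, or is one of $A,A',B,B'$. So $\mathcal K=\{A,A',B,B'\}$. A quotient with one of these fibers agrees with $\sigma$ or $\tau$ on $S$, so it also has the complementary fiber. Thus $\mathcal K$ is a square. □

### A.5 From one triple to the whole component

**Lemma A.2 (Collapse).** *If $a,b$ lie in different classes, some $r\in M$ has $r(U)=\{a,b\}$.*

*Proof.* If $B\in\mathcal K$ contains $x$ but not $y$, we may *slide* the pair $\{x,y\}$ to $\{x',y\}$ for any $x'\in B$. A slide is carried out by a retraction and can be reversed by another slide. Let $\mathcal O$ be the set of pairs reachable from $\{a,b\}$ by slides. Each of them is separated by a member of $\mathcal K$.

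Among the images $T=r(U)$ that contain a pair $\{x,y\}\in\mathcal O$, choose one of minimum size. Suppose $B\in\mathcal K$ contains $x$ but not $y$, and let $\pi$ have $B$ as a fiber. Then $\pi$ is injective on $T$, since otherwise a retraction fixing $x$ and $y$ would shrink $T$. Hence $B\cap T=\{x\}$. Moreover, $x$ can slide anywhere in $B$ while the rest of $T$ stays fixed, and the result is again a minimum image.

Suppose $T$ has a third point $z$. Then $z\notin B$. Let $B'\in\mathcal K$ overlap $B$. Slide $x$ into $B\cap B'$ if $y\notin B'$, and into $B\setminus B'$ if $y\in B'$. Now $B'$ separates the pair and $z$ has not moved, so $z\notin B'$. Continuing through the connected overlap graph shows that $z$ lies in no member of $\mathcal K$. This is absurd.

Thus $T\in\mathcal O$, and reversing the slides maps $T$ onto $\{a,b\}$. □

Now let $\mathcal K$ be rigid. By Lemma A.1, take a rigid triple $\{a,b,c\}$ with $a,b$ in different classes. By (4), on allocations supported on this triple, the decoded mass of each atom depends only on that atom's own mass. So there are nonnegative functions that vanish at $0$ and satisfy

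$$\varphi_a(x)+\varphi_b(y)+\varphi_c(z)=1\qquad(x+y+z=s).$$

Comparing $(x,y,z)$ with $(x+y,0,z)$ gives $\varphi_a(x)+\varphi_b(y)=\varphi_a(x+y)$. Taking $x=0$ gives $\varphi_b=\varphi_a$. Thus $\varphi_a$ is additive and nonnegative on $[0,s]$. It is therefore monotone and rationally homogeneous, so $\varphi_a(x)=\lambda\cdot x$ with $\lambda\ge0$ and $\lambda\cdot s=1$. We set $\lambda_i=0$ when $s_i=0$.

Put $e(q)=R(q)-\lambda\cdot q$, a signed measure on $U$ that also satisfies (4). Call $h:U\to\mathbb R$ *null* if $\sum_u h(u)e(q)(u)=0$ for every $q$. Null functions form a vector space, and by (4) this space is closed under $h\mapsto h\circ r$ for $r\in M$.

Take $r$ from Lemma A.2. Since $e$ vanishes on allocations supported on $\{a,b\}$, the indicator $h$ of $r^{-1}(a)$ is null. It is nonconstant on $U$, so by connectivity it is nonconstant on some $B\in\mathcal K$.

Choose two retractions $r_1,r_0$ of a quotient with fiber $B$. Let them agree outside $B$, and let them represent $B$ by atoms where $h=1$ and $h=0$ respectively. Then

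$$\mathbf 1_B=h\circ r_1-h\circ r_0$$

is null. The function $\mathbf 1_B$ is nonconstant on every fiber that overlaps $B$, so the same step applies to those fibers. By connectivity, $R(q)(B)=\lambda\cdot q(B)$ for all $B\in\mathcal K$.

### A.6 Completion of the proof

*Necessity.* If $\pi$ splits a free node $U$, then $U$ and all its children are unions of $\pi$-fibers, by Lemma 2.1(b). This gives case 1. Condition (2) follows in the same way from coherence. Sections A.3 and A.5 give the remaining formulas, with $g$ or $\lambda$ determined by the input outside $U$.

It remains to prove locality. Let $\pi$ split $U$, and let $\pi_\#p=\pi_\#p'$. There is a nonempty proper subset $N\subset U$ that is a union of $\pi$-fibers and to which the formula applies. If $\pi$ has a fiber in $\mathcal K$, take that fiber or, in the ordered case, a suitable prefix ending at one of its boundaries. Otherwise take any member of $\mathcal K$ or any proper nonempty prefix. Replace both $p$ and $p'$ inside $U$ by the same allocation $q$. The resulting inputs have equal $\pi$-marginals, so they give $N$ and $U$ equal decoded masses. As $q(N)$ ranges over $[0,s]$, this identifies the two profiles, or the two vectors $\lambda$.

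*Sufficiency.* Let $\pi_\#p=\pi_\#p'$. We show from the root downward that $D(p)(N)=D(p')(N)$ for each node $N$ that is a union of $\pi$-fibers. The parent $U$ of such a node is split by $\pi$, so it has equal decoded masses. If these are zero, there is nothing to prove. Otherwise the two conditional masses of $N$ agree by case 1, by (2), or by case 2. In the last situation, the prefixes bounding $N$ are unions of $\pi$-fibers.

A $\pi$-fiber that is not a node belongs to a crossing component whose union is split by $\pi$. Its conditional decoded mass is determined by $\pi_\#p$ through case 2, 3 or 4. Hence $D$ is coherent.

*Realization.* At an ordered node, the formula defines a law that avoids classes of zero mass. At a rigid node, use $R_U(p)(X)=\lambda\cdot p(X)$.

At a square, write $u=g(p(A))$ and $v=g(p(B))$. A law on the classes with these marginals is specified by its mass on $A\cap B$, which may be any value in $[\max(0,u+v-1),\min(u,v)]$. Take the lower endpoint if $A\cap B$ or the opposite class has zero input mass. Take the upper endpoint otherwise.

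This law avoids classes of zero mass. For example, $p(A\cap B)=0$ implies $u+v\le1$, and $p(A\setminus B)=0$ implies $u\le v$. If two adjacent classes have zero mass, the interval is a single point. Condition (2) holds because, at a square, a quotient for which one class is a union of fibers has that property for all four classes. □

**The remaining freedom.** At a square, the freedom left by $g$ is the choice of a point in the interval above, subject to the support condition and (2).

At a rigid node, define the *signature* of a class to be the set of quotients having a fiber in $\mathcal K$ that contains it. Regard the correction $e(q)$ as a vector indexed by classes. A retraction of $\pi$ sets to zero the entries whose signature contains $\pi$, because $e(q)$ sums to zero on each member of $\mathcal K$. It leaves the other entries unchanged. By (4), the span of the vectors $e(q)$ is closed under these coordinate projections. It is therefore closed under restriction to a single signature.

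So the correction is a sum of separate terms, one for each signature. Each term sums to zero on every member of $\mathcal K$. By (2), it is determined by $\pi_\#p$ for each splitting quotient $\pi$ outside its signature. Conversely, any such terms give an admissible rule, provided the result is nonnegative and avoids classes of zero mass.

## B PROOFS OF THE COROLLARIES

*Proof of Corollary 3.2.* If no fibers overlap, all internal nodes are free. At each node, apply nucleus sampling with $\rho<1$ to the normalized child masses. This is coherent by Theorem 3.1. With $n=|\mathcal C|$, each retained child has relative mass above $(1-\rho)/n$. So all atoms of mass below $((1-\rho)/n)^n$ are deleted.

For the converse we argue directly. Let fibers $A$ and $B$ overlap, and take $a\in A\setminus B$, $b\in A\cap B$ and $c\in B\setminus A$. For an integer $N\ge1$ put

$$q_j=\tfrac jN\delta_a+\big(1-\tfrac jN\big)\delta_c,\qquad p_j=\tfrac jN\delta_a+\tfrac1N\delta_b+\big(1-\tfrac{j+1}N\big)\delta_c .$$

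The law $p_j$ has the same marginal as $q_{j+1}$ under the quotient of $A$. It has the same marginal as $q_j$ under the quotient of $B$. Hence

$$D(q_{j+1})(a)-D(q_j)(a)\le D(p_j)(b)+2\varepsilon(D).$$

Summing over $0\le j<N$ gives $1\le N\psi(1/N)+2N\varepsilon(D)$. If $\varepsilon(D)=0$, this contradicts $\psi(t)=o(t)$. If atoms below $\tau$ are deleted, take $N=\lfloor1/\tau\rfloor+1\le2/\tau$. Then $D(p_j)(b)=0$, and $\varepsilon(D)\ge1/(2N)\ge\tau/4$. □

*Proof of Corollary 3.3.* Statement 3 implies statement 2, by applying $f$ to independent samples. Statement 2 implies statement 1, because at a rigid node the decoder fixes every law on a pair $a\in B$, $b\in U\setminus B$ with $B\in\mathcal K$.

Assume statement 1. If $x=y=z$, return that atom. Otherwise go to the lowest node containing all three arguments. If two of them share a child, return the earlier-listed of those two. If they lie in three different children, return:

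- the first argument at a free node;
- the middle argument at an ordered node;
- the argument whose class is adjacent to both other classes at a square.

We must show that moving one argument within a fiber $E$ of $\pi$ keeps the output in the same $\pi$-fiber. This is clear if the other two arguments lie in $E$. Otherwise let $U$ be the lowest node containing $E$ and those two arguments. For every value of the moving argument, $U$ is the lowest node containing all three.

If $E$ lies in a child of $U$, the same argument position is always selected, so the claim holds. Otherwise $E$ belongs to the crossing component of $U$. At a square, $\pi$ has two fibers in $U$, and the output lies in the one that holds the majority. At an ordered node, if the two fixed arguments lie outside $E$ on the same side, the output does not change. In all other cases the output lies in $E$. □

*Proof of Corollary 3.4.* Adjacent fibers overlap, so all fibers form one crossing component with union $\mathcal C$. It is not ordered, since the two fibers containing the first class would then be nested. It is not a square, since $G$ is not a four-cycle. Case 4 applies. No input lies outside the union, so $\lambda$ is constant by Section A.5. □

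## C PROOF OF THE STABILITY THEOREM

### C.1 Upper bound

Let $\varepsilon(D)\le\varepsilon$, and let $V$ be the vertex set of $G$. For each law $\mu$ on one side of $G$, fix a law on $\mathcal C$ with marginal $\mu$. Let $\Phi(\mu)$ be the decoded marginal on that side. Any other lift gives a decoded marginal within $\varepsilon$ of $\Phi(\mu)$. Define

$$e(\mu)=\Phi(\mu)-\mu,\qquad N(A)=\sup_\mu|e(\mu)(A)|\quad(A\subseteq V).$$

The signed measure $e(\mu)$ has total zero and is supported on $\operatorname{supp}\mu$. Also $\operatorname{sh}(D)\le\varepsilon+\max_AN(A)$.

A *step* is a map $f:V\to V$ that sends each vertex to a neighbor. Lift $\mu$ by placing the mass $\mu(v)$ on one atom of $v\cap f(v)$. The decoded law is supported on these atoms, so $f_\#$ maps one of its marginals to the other. Thus $\mathrm{TV}(f_\#\Phi(\mu),\Phi(f_\#\mu))\le2\varepsilon$. For a composition $F$ of $t$ steps,

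$$|e(\mu)(F^{-1}A)-e(F_\#\mu)(A)|\le2t\varepsilon. \tag{8}$$

Suppose every vertex of $S$ has one neighbor in $A$ and one outside $A$. Choose steps $f,f'$ that agree off $S$, with $f(S)\subseteq A$ and $f'(S)\cap A=\varnothing$. Then $\mathbf 1_S=\mathbf 1_{f^{-1}A}-\mathbf 1_{f'^{-1}A}$, so

$$N(S)\le2N(A)+4\varepsilon. \tag{9}$$

**Step 1: laws on the tips.** Let the spider have center $o$ and legs $o,a_l,b_l$, with $l$ taken modulo 3. Put

$$u_l(x)=e\big(x\delta_{b_l}+(1-x)\delta_{b_{l+1}}\big)(b_l),$$

so that $u_l(0)=u_l(1)=0$. Four steps carry $b_{l+2}$ through the center to $b_{l+1}$, while the other two tips oscillate on their legs. For a law $\mu$ on the three tips, (8) therefore gives $|e(\mu)(b_l)-u_l(\mu(b_l))|\le8\varepsilon$. Summing over $l$,

$$|u_1(x)+u_2(y)+u_3(z)|\le\gamma:=24\varepsilon\qquad(x+y+z=1).$$

Comparison with $(x+y,0,z)$ gives $|u_1(x)+u_2(y)-u_1(x+y)|\le2\gamma$. Taking $x=0$ gives $|u_2-u_1|\le2\gamma$. So $u_1$ is additive up to error $4\gamma$.

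Let $L=\sup|u_1|$, which is at most one. For $x\le\frac12$ we have $2|u_1(x)|\le L+4\gamma$. For $x>\frac12$ we have $|u_1(x)|\le|u_1(1-x)|+4\gamma\le L/2+6\gamma$. Thus $L\le12\gamma=288\varepsilon$. By symmetry this bounds the error of every law on two tips.

**Step 2: sorting by depth.** Extend the spider to a spanning tree by breadth-first search from its seven vertices, and root the tree at $o$. All depths $d(v)$ are at most $\Delta+2$.

Fix $l$, and let $i,j$ be the other two indices. At time $t=0,1,\dots$, use the step that sends every vertex to its parent, with these exceptions:

- $a_i\mapsto b_i$ and $a_j\mapsto b_j$;
- $o\mapsto a_i$ if $t\equiv0,1\pmod4$, and $o\mapsto a_j$ otherwise.

Within $\Delta+3$ steps every starting vertex reaches $\{a_i,b_i\}$ or $\{a_j,b_j\}$ and stays there. Let $A_l$ be the set of starting vertices that end on leg $i$. After $\Delta+3$ or $\Delta+4$ steps, any law on one side of $G$ is supported on $\{b_i,b_j\}$. By (8) and Step 1,

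$$N(A_l)\le\kappa:=(2\Delta+296)\varepsilon.$$

A vertex outside the subtrees of $a_i$ and $a_j$ reaches $o$ at time $d(v)$. It therefore belongs to $A_l$ exactly when $d(v)\equiv0,1\pmod4$.

**Step 3: vertices with children.** Let $I$ be the set of vertices that have a child in the tree. Each $v\in I$ has two neighbors that are separated by some $A_l$. For $v=o$, use $a_i$ and $a_j$. Otherwise choose $l$ so that $v$ lies outside the subtrees of $a_i$ and $a_j$. Its parent and any child have depths that differ by two, so $A_l$ separates them. Splitting a subset of $I$ into three parts and applying (9) gives

$$N(S)\le6\kappa+12\varepsilon\qquad(S\subseteq I).$$

**Step 4: leaves.** Each leaf has its parent in $I$. By the degree assumption it also has a second neighbor in $G$; fix one. Let $Z$ be a uniformly random subset of $I$. It contains exactly one of these two neighbors with probability $\frac12$.

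For a set $S$ of leaves, let $S_Z$ consist of those for which this happens. Then $\mathbf 1_S=2\,\mathbb E\,\mathbf 1_{S_Z}$. By (9) and Step 3,

$$N(S)\le2\big(2(6\kappa+12\varepsilon)+4\varepsilon\big)=24\kappa+56\varepsilon.$$

Every subset of $V$ is the disjoint union of a subset of $I$ and a set of leaves. Hence

$$\operatorname{sh}(D)\le30\kappa+69\varepsilon\le60(\Delta+150)\varepsilon.$$

### C.2 Lower bound

Choose vertices $v_0,v_1$ at distance $\Delta$. For an atom $c$, let $h(c)$ be the smaller of the distances from $v_0$ to its two fibers. Put $\theta=\varepsilon/2$ and

$$D(p)(c)\propto p(c)\,e^{\theta h(c)}.$$

Within a fiber, $h$ varies by at most one. For two inputs with the same marginal, the unnormalized decoded masses of each fiber therefore differ by a factor in $[e^{-\theta},e^{\theta}]$. After normalization, each is at least $e^{-2\theta}$ times the other. So $\varepsilon(D)\le1-e^{-2\theta}\le\varepsilon$.

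Take atoms $c_0\in v_0$ and $c_1\in v_1$. Then $h(c_0)=0$ and $h(c_1)=\Delta-1\ge1$, so at least one of the two quotients separates them. On the uniform law on $\{c_0,c_1\}$, the corresponding marginal moves by

$$\frac{e^{\theta(\Delta-1)}}{1+e^{\theta(\Delta-1)}}-\frac12=\frac12\tanh\frac{(\Delta-1)\varepsilon}{4}.$$

This proves (3). □
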